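# Quantile Collapse Before Interpolation For The Expected Pinball Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a non-crossing model trained with the expected pinball loss stops depending on the quantile level. We show that this can happen while a constant fraction of the training residuals are nonzero, even if the model is well specified. First we give an exact test for collapse on any dataset, in terms of the rank scores of one ordinary quantile regression. Then, for $D$ random features and $n$ examples with $D/n\to\kappa<1$, we find the limiting shape of the fitted inverse CDF and identify segments that are exactly flat. This covers any fixed keypoints, any distribution of training levels, non-Gaussian features, and ensembles of monotonic lattices. With two keypoints and uniform levels, the prediction degenerates to a point mass for $\kappa\ge0.879$ and does not for $\kappa\le0.869$, for every continuous noise distribution with a finite mean. With Beta levels of mode $\tau_0$ and large concentration $s$, the threshold falls to $(2+o(1))\sqrt{\pi\tau_0(1-\tau_0)/s}$.

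## 1 Introduction

A quantile model is useful because its answers differ across levels. A utility might tell a household that power has a 10% chance of returning within one hour and a 90% chance of returning within six. If the model says three hours at every level, its quantiles do not cross, but it has claimed a certainty that nobody has.

This failure is called *quantile collapse* (Lopez-Martin et al., 2021). We determine when it is the exact optimum of the training problem.

### 1.1 Formal Definitions

The pinball loss is $L_\tau(y,\hat y)=\max(\tau(y-\hat y),(\tau-1)(y-\hat y))$. Let $T$ be a random level with any distribution $P_T$ on $(0,1)$. Given examples $(x_i,y_i)\in\mathbb R^D\times\mathbb R$, the expected pinball loss of a model $f(x,\tau)$ is

$$\mathcal L(f)=\frac1n\sum_{i=1}^n E_T\,L_T(y_i,f(x_i,T)).\tag{1}$$

Tagasovska & Lopez-Paz (2019) trained neural networks with (1) and uniform $T$. Narayan et al. (2024) minimized it over lattice models constrained to be nondecreasing in $\tau$, and also proposed Beta distributions for $T$.

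A model *collapses* on a range of levels if it is constant in $\tau$ there for every $x$. It *collapses totally* if it does not depend on $\tau$ at all.

### 1.2 Must A Model Interpolate Before It Collapses?

Narayan et al. (2024) conjectured that larger models collapse more. Their example is a category with a single training point, which the model fits exactly at every level. That suggests a model is safe as long as many residuals remain from which to learn a spread.

It is not safe. For each model we analyze, total collapse occurs at ratios $D/n$ strictly below one. Every prediction interval then has width zero, although at least $n-D-1$ training residuals are nonzero. The problem is convex and every minimizer is collapsed, so a strictly increasing initialization does not help if training converges.

### 1.3 The Problem With Concentrated Levels

As $P_T$ concentrates, (1) tends to a single pinball loss. We show that for a model linear in $\tau$, the fit becomes a single-quantile fit at a *finite* concentration, of order $(n/D)^2$. Beyond that point it equals ordinary quantile regression at the mean of $P_T$, and there is no smoothing across levels at all.

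### 1.4 Paper Organization

Section 2 defines the models and reviews related work. Section 3 gives the exact test on a fixed dataset. Section 4 gives the high-dimensional limit and the thresholds. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Training A Non-crossing Inverse CDF

We minimize (1) over the models

$$f(x,\tau)=\mu(x)+\sum_{k=1}^m\sigma_k(x)\,c_k(\tau),\qquad \mu\in\mathcal M,\quad \sigma_k\in\mathcal S.\tag{2}$$

Here $\mathcal M$ is a finite-dimensional linear space of functions. The *spreads* $\sigma_k$ lie in a convex cone $\mathcal S\subset\mathcal M$ that contains the constant $1$ and is generated by finitely many nonnegative functions $s_l$. The *shapes* $c_k$ are fixed and nondecreasing, so quantiles never cross. We assume that the $c_k(T)$ are integrable, centered and linearly independent. Centering loses nothing, because $\mathcal S\subset\mathcal M$.

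For a piecewise-linear model with $K$ keypoints, $m=K-1$ and $c_k$ is the ramp that rises across the $k$th segment. That segment collapses exactly when $\sigma_k\equiv0$. A monotonic lattice (Gupta et al., 2016) has this form, with $s_l$ the interpolation weights in $x$. Discrete $P_T$ gives non-crossing multi-quantile regression (Takeuchi et al., 2006; Bondell et al., 2010). Uniform $P_T$ with the single shape $\Phi^{-1}$ gives minimum-CRPS Gaussian regression (Gneiting et al., 2005).

Throughout, $\Phi$ and $\phi$ are the standard normal CDF and density. We write $\bar\tau=ET$, $a_0=1-\bar\tau$, and $Q$ for the quantile function of $T$. On $\mathbb R^n$ we use $\langle u,v\rangle=\frac1n\sum_i u_iv_i$ and its norm. Functions of $x$ are identified with their values on the training inputs.

### 2.0.1 Related Work In Vanishing Scale Estimates

With two keypoints, uniform levels and a constant spread, (1) is an instance of the concomitant-scale criterion of Huber (1981). That criterion is known to reduce to least absolute deviations at zero scale (Owen, 2007). Our fixed-dataset test extends this boundary case to all the models (2), and the rest of the paper determines when the boundary is reached. Wong-Toi et al. (2024) study phase transitions in overparameterized heteroskedastic networks, using a field theory solved numerically. Their variance vanishes because the mean interpolates the data.

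### 2.0.2 Related Work In High-Dimensional Quantile Regression

For a fixed loss and $D/n\to\kappa$, the estimation error is characterized by El Karoui et al. (2013), Donoho & Montanari (2016) and Thrampoulidis et al. (2018). Bellec & Koriyama (2023) solve the resulting equations through a convex program in Hilbert space, a device we borrow.

Closest to our question, Bai et al. (2021) show that single-level quantile regression under-covers in this regime, and Gibbs et al. (2025) correct that bias using the dual variables. Equations (7) below are the single-level equations of this literature, written for rank scores.

Those results concern one level or one fixed loss. We treat a learned inverse CDF, whose spread may itself have order $n$ parameters, and we prove that it is exactly flat with high probability. To go beyond Gaussian features we use a universality theorem of Oymak & Tropp (2018).

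## 3 Collapse On A Fixed Dataset

### 3.1 Review Of Regression Rank Scores

If $f=\mu$ does not depend on $\tau$, then (1) is the ordinary pinball loss at level $\bar\tau$. Its minimum over $\mathcal M$ equals the value of the linear program

$$\max_{a\in[0,1]^n}\ \langle a-a_0,y\rangle\qquad\text{s.t. }\ \langle a-a_0,\mu\rangle=0\quad\forall\mu\in\mathcal M.\tag{3}$$

Solutions of (3) are the *regression rank scores* (Gutenbrunner & Jurečková, 1992). A score is $1$ for a point above the fit and $0$ for a point below it. Only interpolated points can have fractional scores.

### 3.2 An Exact Test For Collapse

To each shape we attach the function

$$H_k(a)=\int_a^1c_k(Q(u))\,du-E[T\,c_k(T)],\qquad a\in[0,1].$$

It is continuous and concave, negative at $0$ and $1$, and positive at $a_0$. We apply it to vectors coordinatewise.

**Theorem 1.** *The minimum of (1) over the models (2) is attained. It equals the value of (3) under the additional constraints*

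$$\langle s_l,H_k(a)\rangle\ge0\qquad\text{for all }k,l.\tag{4}$$

*(a) If a solution of this program satisfies (4) strictly for a given $k$ and all $l$, then every minimizer has $\sigma_k\equiv0$.*

*(b) A totally collapsed minimizer exists if and only if some vector of regression rank scores satisfies (4). If one satisfies (4) strictly, then the minimizers are exactly the ordinary quantile regression fits at level $\bar\tau$.*

Fractional rank scores are therefore what drives collapse, and we can bound how many are needed.

**Corollary 1.** *Let $c$ be any nonzero nonnegative combination of the shapes. A totally collapsed minimizer interpolates a fraction at least $2E[Tc(T)]/E|c(T)|$ of the training points.*

#### 3.2.1 Example 1: Two Keypoints

Let $T$ be uniform and $c(\tau)=\tau-\frac12$. Then $H(a)=\frac1{24}-\frac12(a-\frac12)^2$. With a constant spread, a collapsed minimizer exists exactly when some vector of median rank scores has variance at most $1/12$. Corollary 1 requires two thirds of the points to be interpolated.

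#### 3.2.2 Example 2: Rare Categories

The constant $2/3$ is sharp. In Example 1, let $x$ be categorical and let $\mathcal M$ give each category its own location. Suppose $n_1$ categories have one example each, and the others have an even number of distinct labels.

The singletons have score $1/2$ and all other scores are $0$ or $1$. So (4) reads $n_1\ge2n/3$. Once $n_1>2n/3$, the prediction is a point mass for every category, including those with abundant data.

## 4 Collapse With Many Features

Let $y_i=\beta^\top x_i+\epsilon_i$ and $D/n\to\kappa\in(0,1)$, with $P_T$ and the shapes fixed. The $\epsilon_i$ are IID, independent of the features, and have an atomless distribution with a finite mean. The entries $x_{ij}$ are independent and symmetric with unit variance. We take $\mathcal M$ to be the affine functions and consider two choices of $\mathcal S$.

**Additive model.** The spreads are nonnegative constants, and the $x_{ij}$ have uniformly bounded fifth moments. The results for this model are unchanged by an invertible affine map of the features.

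**Lattice model.** We have $|x_{ij}|\le B$, and $\mathcal S$ is generated by the functions $1\pm x_j/B$. This is an ensemble of $D$ monotonic lattices, one for each pair $(x_j,\tau)$. Equivalently, the spreads are all the affine functions that are nonnegative on $[-B,B]^D$.

### 4.1 Which Segments Collapse

Let $Z$ be standard normal and independent of $\epsilon$. Let $\mathcal F$ be the set of $[0,1]$-valued functions $A$ of $(\epsilon,Z)$ that satisfy

$$EA=a_0,\qquad E[AZ]\ge\sqrt{\kappa\operatorname{Var}A}.$$

For $\gamma\in\mathbb R_+^m$, define

$$V(\gamma)=\max_{A\in\mathcal F}\ E\Big[(A-a_0)\epsilon+\sum_k\gamma_kH_k(A)\Big].\tag{5}$$

**Lemma 1.** *The convex function $V$ has a unique minimizer $\gamma^*$ on $\mathbb R_+^m$. Problem (5) has a unique maximizer $A^*$ at $\gamma^*$, and a unique maximizer $A^0$ at $0$. Moreover, $\gamma^*=0$ if and only if*

$$\Delta:=\min_kE\,H_k(A^0)\tag{6}$$

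*is nonnegative. Finally, $A^0$ is $\xi+\rho Z$ clipped to $[0,1]$, where $\rho>0$, $\xi$ is an increasing affine function of $\epsilon$, and*

$$EA^0=a_0,\qquad P(0<A^0<1)=\kappa,\qquad \operatorname{Var}A^0=\kappa\rho^2.\tag{7}$$

Note that $\sigma_k(0)$ is the average of a spread over a fresh input.

**Theorem 2.** *In both models, the following hold simultaneously for all minimizers of (1).*

*(a) For each $k$, $\hat\sigma_k(0)\to\gamma_k^*$ in probability.*

*(b) If $EH_k(A^*)>0$, then $\hat\sigma_k\equiv0$ with probability tending to one.*

*In particular, if $\Delta>0$, the fit collapses totally with probability tending to one. If $\Delta<0$, then $\sum_k\hat\sigma_k(0)$ has a positive limit.*

Neither the feature distribution nor the extra $mD$ parameters of the lattice model affect the answer.

### 4.2 Where Total Collapse Begins

It remains to find the sign of $\Delta$. For the two-keypoint shape $c(\tau)=\tau-\bar\tau$, and an independent copy $T'$ of $T$, define

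$$\kappa_T=\frac{4\operatorname{Var}T}{E|T-T'|}.$$

**Theorem 3.**

*(a) For any $P_T$ and shapes, there are $\underline\kappa,\overline\kappa\in(0,1)$, not depending on the noise, such that $\Delta<0$ for $\kappa<\underline\kappa$ and $\Delta>0$ for $\kappa>\overline\kappa$.*

*(b) For Gaussian noise, $\Delta$ is continuous and strictly increasing in $\kappa$, so there is a single threshold $\kappa_c\in(0,1)$. For two keypoints and $P_T$ symmetric about $1/2$, we have $\kappa_c\le\kappa_T$.*

*(c) For two keypoints, uniform levels and every noise distribution,*

$$\Delta<0\ \text{ if }\kappa\le0.869,\qquad \Delta>0\ \text{ if }\kappa\ge0.879.$$

*(d) For two keypoints, fix $v_0>0$ and $\delta\in(0,1)$. There is $\kappa_0>0$ such that whenever $\bar\tau(1-\bar\tau)\ge v_0$ and $\kappa_T\le\kappa_0$, for every noise distribution,*

$$\Delta<0\ \text{ if }\kappa<(1-\delta)\kappa_T,\qquad \Delta>0\ \text{ if }\kappa>(1+\delta)\kappa_T.$$

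#### 4.2.1 Example 3: Uniform Levels

Part (c) includes uniform noise, for which the two-keypoint model is well specified. For Gaussian noise the threshold is $\kappa_c=2\Phi(r)-1\approx0.878$, where $r\approx1.545$ solves $E\min(Z^2,r^2)=r^2/3$. So the model reports no uncertainty while about 12% of its training residuals are nonzero.

#### 4.2.2 Example 4: Beta Levels

Let $T$ be Beta with mode $\tau_0\in(0,1)$ and parameter sum $s\to\infty$. Asymptotic normality gives $E|T-T'|\sim2\sqrt{\operatorname{Var}T/\pi}$. By part (d), the two-keypoint threshold is asymptotic to

$$2\sqrt{\frac{\pi\,\tau_0(1-\tau_0)}{s}}.$$

Moderate concentrations already matter. For Gaussian noise, part (b) gives $\kappa_c<0.53$ for $\mathrm{Beta}(5,5)$ and $\kappa_c<0.18$ for $\mathrm{Beta}(50,50)$.

## 5 Conclusions And Some Open Questions

We showed that the expected pinball loss selects a collapsed inverse CDF well before interpolation, and we located where this begins. This proves a precise form of the conjecture of Narayan et al. (2024) for the additive and lattice models above. For two keypoints, the threshold depends strongly on $P_T$. With uniform or highly concentrated levels it hardly depends on the noise.

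For non-Gaussian noise, we have not shown that $\Delta$ changes sign only once inside the windows of Theorem 3. In the borderline case $\gamma_k^*=EH_k(A^*)=0$, we show only that the average spread tends to zero.

Theorem 1 applies to any lattice and any dataset. Theorems 2 and 3 assume affine dependence on $x$, homoskedastic data and no regularization. The threshold for multi-layer lattice networks with learned feature calibrators remains open.

### Broader Impact Statement

A collapsed model passes every check for crossing while being maximally overconfident. Theorem 1 lets a practitioner test for total collapse using the rank scores of one ordinary quantile regression.

# A Appendix

We write "whp" for "with probability tending to one."

## A.1 Proof of Theorem 1 and Corollary 1

The derivative $-c_k(Q(a))$ of $H_k$ is nonincreasing, so $H_k$ is concave. Since $c_k(T)$ is centered and nonconstant, $H_k(0)=H_k(1)=-\operatorname{Cov}(T,c_k(T))<0$. Also

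$$H_k(a_0)=\int_0^1\big(\mathbb 1\{u>a_0\}-Q(u)\big)\big(c_k(Q(u))-c_k(Q(a_0))\big)\,du>0,$$

because the integrand is nonnegative and not almost everywhere zero.

We have $L_\tau(y,\hat y)=\max_{g\in\{0,1\}}(\tau-g)(y-\hat y)$. Put $\tau=Q(u)$. As $f(x,\cdot)$ is nondecreasing, the best $g$ has the form $\mathbb 1\{u>a\}$. Integrating over $u$ and averaging over the examples gives

$$\mathcal L(f)=\max_{a\in[0,1]^n}\Big\{\langle a-a_0,y-\mu\rangle+\sum_k\langle\sigma_k,H_k(a)\rangle\Big\}.\tag{8}$$

This is the Lagrange dual function of the concave program (3)–(4). The multipliers are $\mu$ and the coefficients of each $\sigma_k$ on the $s_l$.

The point $a\equiv a_0$ is interior to the cube and satisfies every non-vacuous constraint in (4) strictly. By Slater's theorem the two optimal values agree and the minimum is attained. Furthermore, for any solution $a$ and any minimizer $f$, the vector $a$ attains the maximum in (8), and every slack constraint has multiplier zero. This proves (a).

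The best totally collapsed model has loss equal to the value of (3). It is optimal exactly when adding (4) leaves that value unchanged, that is, when some solution of (3) satisfies (4). The strict case follows from (a). This proves (b).

For the corollary, let $H$ be the combination of the $H_k$ that corresponds to $c$. Its maximum is $\frac12E|c(T)|-E[Tc(T)]$. If $f=\mu$ is a minimizer and $a$ solves (3)–(4), then (8) forces $a_i\in\{0,1\}$ wherever $y_i\ne\mu(x_i)$. If a fraction $t$ of the points is interpolated, it follows that

$$0\le\langle1,H(a)\rangle\le\tfrac t2E|c(T)|-E[Tc(T)].\qquad\square$$

## A.2 Proof of Lemma 1

Write $U=A-a_0$, which takes values in $I=[-a_0,\bar\tau]$, and let $\|U\|$ be its $L^2$ norm. Set

$$h(u)=\sum_k\gamma_kH_k(a_0+u),\qquad \Psi(U)=E[U\epsilon+h(U)],\qquad C(U)=E[UZ]-\sqrt\kappa\,\|U\|.$$

Problem (5) maximizes $\Psi$ subject to $EU=0$ and $C(U)\ge0$. Both $\Psi$ and $C$ are concave and $L^2$-continuous on $I$-valued functions, so a maximizer exists by weak compactness. As a supremum of affine functions with bounded slopes, $V$ is convex and Lipschitz.

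**A strictly feasible point.** Clip $Z$ symmetrically at a high level, add a small positive multiple of $\operatorname{sign}(\epsilon-\operatorname{median}\epsilon)$, and scale the sum down. The result $U_s$ stays a positive distance from the ends of $I$ and satisfies

$$EU_s=0,\qquad C(U_s)>0,\qquad E[U_s\epsilon]>0,\qquad EH_k(a_0+U_s)>0\quad\text{for all }k.$$

**The form of a maximizer.** Call $\gamma$ *regular* if (5) has a maximizer $U\ne0$, and fix such a $U$. Because of $U_s$, there are Lagrange multipliers $\alpha\ge0$ and $b\in\mathbb R$, with $\alpha C(U)=0$, such that $U$ maximizes

$$E[U'(\epsilon+\alpha Z-b)+h(U')]-\alpha\sqrt\kappa\,\|U'\|$$

over all $I$-valued $U'$.

Suppose $\alpha=0$. Then $U$ maximizes $u(\epsilon-b)+h(u)$ pointwise. That maximizer is unique for all but countably many values of $\epsilon$, and $\epsilon$ is atomless, so $U$ is a function of $\epsilon$. This gives $C(U)<0$, a contradiction. Hence $\alpha>0$ and $C(U)=0$.

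Put $\lambda=\alpha\sqrt\kappa/\|U\|$ and $R=\epsilon+\alpha Z-b-\lambda U$. The norm is differentiable at $U$, so the first-order condition is that, almost surely,

$$G(u):=(U-u)R+h(U)-h(u)\ge0\qquad\text{for all }u\in I.\tag{9}$$

Equivalently $U=\eta(\epsilon+\alpha Z)$, where

$$\eta(w)=\arg\max_{u\in I}\big\{u(w-b)+h(u)-\lambda u^2/2\big\}.\tag{10}$$

The function $\eta$ is continuous and nondecreasing, and it tends to the two ends of $I$ as $w\to\mp\infty$.

We need stability of $U$ in both the limit and the sample. Let $g\sim N(0,I_n)$ be independent of the data, and define

$$u_i^*=\eta(\epsilon_i+\alpha g_i),\qquad \mathcal U_n=\{u\in I^n:\langle u,1\rangle=0\},\qquad \Psi_n(u)=\langle u,\epsilon\rangle+\langle1,h(u)\rangle.$$

**Lemma 2.** *Let $\gamma$ be regular and $\delta>0$. There is $\zeta>0$ such that every centered $I$-valued $U'$ with*

$$\Psi(U')\ge V(\gamma)-\zeta,\qquad E[U'Z]\ge(\sqrt\kappa-\zeta)\|U'\|$$

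*satisfies $\|U'-U\|\le\delta$. Likewise, whp every $u\in\mathcal U_n$ with $\Psi_n(u)\ge V(\gamma)-\zeta$ and $\langle u,g\rangle\ge(\sqrt\kappa-\zeta)\|u\|$ satisfies $\|u-u^*\|\le\delta$.*

*Proof.* Substituting $\epsilon=R-\alpha Z+b+\lambda U$ gives

$$\Psi(U)-\Psi(U')=E\,G(U')+\lambda\big(\|U\|\|U'\|-E[UU']\big)+\alpha\,C(U').\tag{11}$$

The first two terms on the right are nonnegative, and $C(U')\ge-\zeta$. So each of those two terms is at most $(1+\alpha)\zeta$. With $\theta=\|U'\|/\|U\|$, we get

$$\|U'-\theta U\|^2=2\theta\big(\|U\|\|U'\|-E[UU']\big)=O(\zeta).$$

It remains to show that $\theta$ is near $1$. Let $\omega=\max h-\min h$. For each $M>0$, the event $\{R\ge M\}$ has some probability $p_M>0$. On this event (9) implies

$$U\ge\bar\tau-\omega/M,\qquad |U'-U|\le\big(G(U')+\omega\big)/M.$$

Average the inequality $|\theta-1|\,U\le|U'-U|+|U'-\theta U|$ over the event to obtain

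$$|\theta-1|\Big(\bar\tau-\frac\omega M\Big)\le\frac\omega M+\frac{EG(U')}{Mp_M}+\frac{\|U'-\theta U\|}{\sqrt{p_M}}.$$

Choosing $M$ large and then $\zeta$ small proves the first claim.

In the sample, (9) holds at each coordinate. The law of large numbers gives

$$\Psi_n(u^*)\to V(\gamma),\qquad\langle u^*,1\rangle\to0,\qquad\|u^*\|\to\|U\|,\qquad\langle u^*,g\rangle\to\sqrt\kappa\,\|U\|,$$

and the frequency of $\{R_i\ge M\}$ tends to $p_M$. So (11) holds for sample averages with an error that is $o_P(1)$ uniformly on $\mathcal U_n$. The same argument proves the second claim. $\square$

In particular, the maximizer in (5) is unique at every regular $\gamma$. Since it is nonzero, $V(\gamma)>h(0)$ there.

**The minimizer of $V$.** Let $U^*$ maximize $E[U\epsilon]$ over $\mathcal F$ subject to $EH_k(a_0+U)\ge0$ for all $k$. Because of $U_s$, the optimal value is positive and Slater's theorem applies. So this value equals $\min V$, the minimum is attained, and $U^*\ne0$ solves (5) at every minimizer.

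Let $\gamma,\gamma'$ be two minimizers, and use primes for the quantities attached to $\gamma'$. Then $\eta(e+\alpha z)=\eta'(e+\alpha'z)$ for all $z$ and all $e$ in the support of $\epsilon$. Let $w,w'$ be the smallest zeros of $\eta,\eta'$. We get $(w-e)/\alpha=(w'-e)/\alpha'$ for at least two values of $e$. Hence $\alpha=\alpha'$, and so $\lambda=\lambda'$ and $\eta=\eta'$.

The function $\eta$ takes every value in the interior of $I$. By (10), the two functions $h$ therefore have derivatives that differ by a constant almost everywhere. Thus $\sum_k(\gamma_k-\gamma_k')c_k(T)$ is almost surely constant. The shapes are centered and linearly independent, so $\gamma=\gamma'$.

**The point $\gamma=0$.** It is regular because $V(0)\ge E[U_s\epsilon]>0$. We have $V(0)=\min V$ exactly when $A^0$ satisfies the added constraints, that is, when $\Delta\ge0$.

With $h=0$, (10) gives the clipped form of $A^0$, where $\xi=a_0+(\epsilon-b)/\lambda$ and $\rho=\alpha/\lambda$. The definition of $\lambda$ gives $\operatorname{Var}A^0=\kappa\rho^2$. Gaussian integration by parts gives $E[A^0Z]=\rho\,P(0<A^0<1)$, while $C(U)=0$ gives $E[A^0Z]=\kappa\rho$. This proves (7). $\square$

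## A.3 A note on random null spaces

For a nonempty compact set $\mathcal E\subset\mathbb R^n\setminus\{0\}$, define its width and statistical dimension by

$$w(\mathcal E)=\sup_{u\in\mathcal E}\frac{\langle g,u\rangle}{\|u\|},\qquad \operatorname{sdim}\mathcal E=n\,E_g\big[w(\mathcal E)_+^2\big].$$

**Theorem (Oymak & Tropp, 2018, Theorem I).** *Fix $p>4$, $\nu\ge1$ and $\varrho,t\in(0,1)$. Let $\Pi$ be a $d\times n$ matrix with independent symmetric entries of unit variance and $p$th absolute moments at most $\nu^p$. Suppose $\operatorname{sdim}\mathcal E\ge\varrho n$ and $n\ge n_0(p,\nu,\varrho,t)$. Each of the following holds with probability at least $1-C_pn^{1-p/4}$.*

*(i) If $d\ge(1+t)\operatorname{sdim}\mathcal E$, then $\ker\Pi$ misses $\mathcal E$.*

*(ii) If $d\le(1-t)\operatorname{sdim}\mathcal E$ and the rays through $\mathcal E$ form a convex cone, then $\ker\Pi$ meets $\mathcal E$.*

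Let $X$ be the $n\times D$ feature matrix, with columns $X_j$.

**Lemma 3.** *Let $\gamma$ be regular with maximizer $U$, and let $\delta>0$. For every small enough $\zeta>0$, whp the set*

$$\{u\in\mathcal U_n:\ X^\top u=0,\ \ \Psi_n(u)\ge V(\gamma)-\zeta\}$$

*is nonempty, and each of its elements satisfies*

$$\Psi_n(u)<V(\gamma)+\delta,\qquad \max_k\big|\langle1,H_k(a_0+u)\rangle-EH_k(a_0+U)\big|<\delta.\tag{12}$$

*If the features are bounded, each element also satisfies*

$$\max_k\big|\langle X_j,H_k(a_0+u)\rangle\big|<\delta\qquad\text{for all }j.\tag{13}$$

*Proof.* Take $\zeta<\min(V(\gamma)-h(0),\sqrt\kappa/2)$. The set

$$\mathcal E=\{u\in\mathcal U_n:\Psi_n(u)\ge V(\gamma)-\zeta\}$$

is compact and convex, omits $0$, and depends only on $\epsilon$.

*Existence.* For small $t>0$, the function $U_1=(1-t)U+tU_s$ has $\Psi(U_1)>V(\gamma)-\zeta$ and $C(U_1)>0$, and it stays away from the ends of $I$. Evaluate it at the pairs $(\epsilon_i,g_i)$ and subtract the sample mean. Whp the resulting vector lies in $\mathcal E$ and shows that $w(\mathcal E)\ge\sqrt\kappa+c$, for a constant $c>0$.

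Hence whp over $\epsilon$, the ratio $\operatorname{sdim}\mathcal E/n$ exceeds $\kappa$ by a constant. Condition on $\epsilon$ and apply (ii) to $X^\top$ with $p=5$.

*The bounds.* Let $\mathcal E_0$ be the subset of $\mathcal E$ that violates (12). For bounded features, let $\mathcal E_j$ be the subset that violates (13) at $j$. These sets are compact, and $\mathcal E_j$ depends only on $(\epsilon,X_j)$.

Whp, $u^*$ satisfies (12) and (13) with $\delta/2$ in place of $\delta$. For (12) this is the law of large numbers. For (13) it is Hoeffding's inequality and a union bound, since $u^*$ is independent of $X$.

The $H_k$ are uniformly continuous, and for every $M$,

$$|\langle u-u^*,\epsilon\rangle|\le M\|u-u^*\|+\langle|\epsilon|,\mathbb 1\{|\epsilon|>M\}\rangle.$$

So there is $\delta'>0$ such that whp every $u\in I^n$ within $\delta'$ of $u^*$ satisfies (12) and (13). Take $\zeta$ small enough for Lemma 2 with accuracy $\delta'$. Then whp

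$$w(\mathcal E_j)\le\sqrt\kappa-\zeta\qquad\text{for all }j\ge0.\tag{14}$$

Add to each $\mathcal E_j$ the unit sphere of a fixed subspace of dimension $\lceil\kappa n/4\rceil$. This ensures $\operatorname{sdim}\mathcal E_j\ge\kappa n/4$. The sphere's width tends to $\sqrt\kappa/2$, so (14) still holds whp.

Let $\Omega$ be the event (14). Since $w\le\|g\|$ always,

$$\max_j\ \operatorname{sdim}\mathcal E_j/n\le(\sqrt\kappa-\zeta)^2+E_g\big[\|g\|^2\,\mathbb 1_{\Omega^c}\big].$$

The last term has mean tending to zero, so it is $o_P(1)$.

Conditionally on $\epsilon$, part (i) shows that $\ker X^\top$ misses $\mathcal E_0$ whp. For $j\ge1$, condition on $(\epsilon,X_j)$ and apply (i) with $p=12$ to $X^\top$ with row $j$ removed. Whenever $\operatorname{sdim}\mathcal E_j\le(\sqrt\kappa-\zeta/2)^2n$, the conditional failure probability is $O(n^{-2})$. A union bound over $j$ completes the proof. $\square$

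## A.4 Proof of Theorem 2

If $u\in\mathcal U_n$ and $X^\top u=0$, then $\langle u,y-\mu\rangle=\langle u,\epsilon\rangle$ for every $\mu\in\mathcal M$.

**Upper bound on the loss.** Let $f^*$ be the best model whose spreads are the constants $\gamma_k^*$. By (8) and duality in $\mu$, its loss is the maximum of $\Psi_n$ at $\gamma^*$ over such $u$. Since $\gamma^*$ is regular, Lemma 3 gives $\mathcal L(f^*)\to V(\gamma^*)$ in probability.

**Lower bound on the loss.** Fix $\gamma$ and $\delta>0$. Whp there is $u\in\mathcal U_n$ with $X^\top u=0$ and $\Psi_n(u)\ge V(\gamma)-\delta$ that also satisfies (13) in the lattice model. For regular $\gamma$ this is Lemma 3. Otherwise $V(\gamma)=h(0)$, and we take $u=0$ and use Hoeffding's inequality.

Any model has spreads $\sigma_k(x)=\gamma_k'+v_k^\top x$ with $|v_k|_1\le\gamma_k'$. In the lattice model this holds because $B\ge1$, and in the additive model $v_k=0$. Inserting $a=a_0+u$ in (8) gives

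$$\mathcal L(f)\ge V(\gamma)-\delta(1+|\gamma'|_1)-|\gamma'-\gamma|_1\max_k\|H_k\|_\infty.$$

Let $\gamma$ range over a finite net, and recall that $V$ is Lipschitz. We obtain $\mathcal L(f)\ge V(\gamma')-o_P(1)$, uniformly over models with $\gamma'$ in any fixed compact set.

**Part (a).** Fix $r>0$. By Lemma 1 and compactness, $V$ exceeds $V(\gamma^*)$ by a positive constant on $\{\gamma'\in\mathbb R_+^m:|\gamma'-\gamma^*|_1=r\}$.

Suppose a minimizer has average spreads at distance at least $r$ from $\gamma^*$. The segment joining it to $f^*$ contains a model at distance exactly $r$. By convexity, that model has loss at most $\mathcal L(f^*)$. The two bounds above exclude this whp. This proves (a), and it also shows that $\min\mathcal L\to V(\gamma^*)$ in probability.

**Part (b).** Let $a=a_0+u$ solve (3)–(4). Then $u\in\mathcal U_n$ and $X^\top u=0$. Also $\langle u,\epsilon\rangle=\min\mathcal L$, and $\langle1,H_k(a)\rangle\ge0$ for every $k$. So at $\gamma^*$ we have $\Psi_n(u)\ge V(\gamma^*)-o_P(1)$.

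By Lemma 3, $\langle s_l,H_k(a)\rangle\to EH_k(A^*)$ in probability, uniformly over the generators $s_l$ of either model. If this limit is positive, Theorem 1(a) gives $\hat\sigma_k\equiv0$ whp.

Finally, if $\Delta>0$ then $\gamma^*=0$ and $A^*=A^0$, so (b) applies to every $k$. If $\Delta<0$ then $\gamma^*\ne0$, and (a) applies. $\square$

## A.5 Proof of Theorem 3

**Part (a).** By (7),

$$EH_k(A^0)\le\tfrac\kappa2E|c_k(T)|-\operatorname{Cov}(T,c_k(T)),$$

which is negative for small $\kappa$. In the other direction,

$$\kappa=P(0<\xi+\rho Z<1)\le2\Phi\big(1/(2\rho)\big)-1.$$

So as $\kappa\to1$, both $\rho$ and $\operatorname{Var}A^0$ tend to zero, uniformly in the noise. Hence $EH_k(A^0)\to H_k(a_0)>0$ uniformly.

**Part (b).** Here $A^0$ is a clipped normal variable. For $s>0$, let $A_s$ be $m_s+sZ$ clipped to $[0,1]$, with $m_s$ chosen so that $EA_s=a_0$. Let $F_s$ be its CDF.

For $s<s'$, the lines $m_s+sz$ and $m_{s'}+s'z$ meet at a height inside $(0,1)$, since otherwise the two means would differ. It follows that $A_{s'}$ has strictly more mass than $A_s$ at each endpoint, and that

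$$\int_0^t(F_{s'}-F_s)>0\qquad\text{for }0<t<1.$$

Each $H_k$ is concave and not affine, so $EH_k(A_{s'})<EH_k(A_s)$. Thus $P(0<A_s<1)$ and $\min_kEH_k(A_s)$ are both continuous and strictly decreasing in $s$. Together with (7) and part (a), this proves the first claim.

For two keypoints, write $H=\Gamma-\operatorname{Var}T$, where $\Gamma(a)=\int_a^1(Q-\bar\tau)$. The function $\Gamma$ is concave and vanishes at $0$ and $1$. Its integral is

$$\int_0^1\Gamma=\int_0^1(u-\tfrac12)Q(u)\,du=\tfrac14E|T-T'|.$$

Therefore, for any noise,

$$\operatorname{sign}\Delta=\operatorname{sign}(\Theta-\kappa_T),\qquad\text{where }\ \Theta=\frac{E\,\Gamma(A^0)}{\int_0^1\Gamma}.\tag{15}$$

For Gaussian noise and symmetric $P_T$, both $\Gamma$ and the density of $A^0$ on $(0,1)$ are nonincreasing functions of $|a-\frac12|$. Chebyshev's integral inequality gives $\Theta\ge\kappa$, so $\kappa_c\le\kappa_T$.

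**Part (c).** Put $r=1/(2\rho)$. By Example 1 and (7), $\Delta=\frac1{24}-\frac{\kappa}{8r^2}$, which has the sign of $r^2-3\kappa$. For $t\ge0$ define

$$p(t)=P(|t+Z|<r),\qquad q(t)=E\big(r^2-(t+Z)^2\big)_+=\int_0^r2s\,P(|t+Z|<s)\,ds.$$

At the random point $t=|\xi-\frac12|/\rho$, equations (7) say that $Ep=\kappa$ and $Eq=r^2-\kappa$.

The function $p$ decreases to zero, and

$$\frac{q'(t)}{p'(t)}=\int_0^r2s\,\frac{\phi(s)\sinh(st)}{\phi(r)\sinh(rt)}\,ds$$

decreases in $t$. So $q$ is a convex function of $p$ that vanishes at $p=0$. At the other endpoint $t=0$, its coordinates and slope are

$$p_0=2\Phi(r)-1,\qquad q_0=(r^2-1)p_0+2r\phi(r),\qquad \ell=\frac{p_0}{r\phi(r)}-2.$$

The chord and the tangent give $q_0-\ell(p_0-p)\le q\le q_0p/p_0$. Take expectations, and write $m_0=r^2-q_0=E\min(Z^2,r^2)$. This yields

$$\frac{r^2}{G_0(r)}\le\kappa\le G_1(r),\qquad\text{where }\ G_0(r)=r^2+\frac{2r\phi(r)}{p_0},\quad G_1(r)=\frac{m_0+\ell p_0}{1+\ell}.$$

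Three functions here increase with $r$:

- $G_0=1+r^2E[1-Z^2/r^2\mid|Z|<r]$ increases, because the conditional law of $|Z|/r$ is stochastically decreasing in $r$.
- $r^2/G_0=\big(1+2\phi(r)/(rp_0)\big)^{-1}$ increases, because $\phi(r)$ falls and $rp_0$ rises.
- $G_1$ is a weighted average of the increasing functions $m_0$ and $p_0$. Mills' inequality gives $m_0<p_0$, and the weight $\ell=2r^2\int_0^1v^2e^{r^2(1-v^2)/2}dv$ on $p_0$ increases.

Suppose $\Delta\ge0$. Then $G_0(r)\ge r^2/\kappa\ge3$. Since $G_0(1.614)<2.997$, we get $r>1.614$. Hence $\kappa>1.614^2/2.997>0.869$.

Suppose $\Delta\le0$. Then $r\le\sqrt{3\kappa}$ and $\kappa\le G_1(r)$. Starting from $\kappa<1$, we alternate these two inequalities:

| Bound on $r$ | Value of $G_1$ there | Resulting bound on $\kappa$ |
|---|---|---|
| $\sqrt3$ | $0.9049$ | $0.906$ |
| $1.65$ | $0.8854$ | $0.886$ |
| $1.631$ | $0.8804$ | $0.8805$ |
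| $1.6253$ | $0.8789$ | $0.879$ |

Hence $\kappa<0.879$.

**Part (d).** Let $v=\bar\tau(1-\bar\tau)\ge v_0$. Then

$$\operatorname{Var}A^0=v-E[A^0(1-A^0)]\ge v-\kappa/4.$$

First suppose $\operatorname{Var}A^0\ge v/2$, which holds whenever $\kappa\le2v_0$. By (7), $\rho^{-2}\le2\kappa/v_0$. On $(0,1)$, the variable $A^0$ has density $p_A(a)=\rho^{-1}E\phi((a-\xi)/\rho)$. Define $\Lambda(a)>0$ by

$$\sqrt{2\pi}\,\rho\,p_A(a)=e^{-\Lambda(a)^2/2}.$$

We use an inequality from Jiang & Zhang (2009), whose proof is short. Conditionally on $\xi+\rho Z=a$, the mean of $Z$ is $-\rho p_A'/p_A$ and the mean of $e^{Z^2/2}$ is $e^{\Lambda^2/2}$. Jensen's inequality gives $|\rho p_A'/p_A|\le\Lambda$, which is the same as $|\Lambda'|\le1/\rho$.

Since $p_A$ integrates to $\kappa$ over $(0,1)$, it equals $\kappa$ at some point. At that point $\Lambda^2\le\log(1/(\pi v_0\kappa))$. Therefore, on all of $(0,1)$,

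$$\Big|\log\frac{p_A}{\kappa}\Big|\le\sqrt{\frac{2\kappa}{v_0}\log\frac1{\pi v_0\kappa}}+\frac\kappa{v_0}.$$

The same bound holds for $|\log(\Theta/\kappa)|$. The right side is bounded on $\kappa\in(0,1)$ and tends to zero with $\kappa$.

Now suppose $\operatorname{Var}A^0<v/2$. Then $E[A^0(1-A^0)]>v_0/2$. Concavity gives $\Gamma(a)\ge a(1-a)\int_0^1\Gamma$, so $\Theta\ge v_0/2$.

Combining the two cases, there is $c=c(v_0)\in(0,1)$ with $\Theta\ge c\kappa$ for all $\kappa$. There is also $\kappa_1=\kappa_1(v_0,\delta)>0$ such that

$$(1+\delta)^{-1}\le\Theta/\kappa\le(1-\delta)^{-1}\qquad\text{for }\kappa\le\kappa_1.$$

Take $\kappa_0=c\kappa_1/2$. For $\kappa\le\kappa_1$, both claims follow from (15). For $\kappa>\kappa_1$, only the second claim applies, and it holds because $\Theta>c\kappa_1>\kappa_T$. $\square$
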